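# The Identification Power of Arbitrarily Weak Self-Selection for Distributional Treatment Effect Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much self-selection reveals about the dependence between potential outcomes when experimental and observational data are combined. The known gains from data combination disappear as selection bias becomes small. We show that a standard model of choice yields gains that do not. Suppose that, among individuals who share either potential outcome, those who choose treatment have stochastically larger treatment effects, as in the generalized Roy model with independent costs. For arbitrary outcome distributions and selection patterns, the sharp lower bound on a supermodular parameter then solves an optimal transport problem with one stochastic dominance constraint. This bound depends on the shape of selection bias and not on its size. The same constraint describes the limit of the entire identified set as selection vanishes. When selection on the two outcomes is monotone in the same direction, the bound is the value of a martingale optimal transport problem. We also derive explicit sharp replacements for the lower Fréchet–Hoeffding bound.

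## 1 Introduction

Policy evaluation often concerns parameters that depend on the joint distribution of the potential outcomes $(Y_1,Y_0)$. Examples are the variance of treatment effects, the probability of upward mobility, and the fraction of individuals harmed. An experiment identifies only the two marginals, so it usually leaves these distributional treatment effect (DTE) parameters within wide bounds.

Sakaguchi (2025) shows that observational data can help. The combined data identify the distribution of each potential outcome jointly with $S\in\{0,1\}$, the treatment an individual would choose. The Fréchet–Hoeffding bounds can then be applied within each type. This mechanism needs the two types to have very different outcome distributions. When choices are driven mostly by costs or inattention, it adds little.

We address three questions. (i) Can weak self-selection have substantial identification power? (ii) Which feature of the data determines that power? (iii) Can the sharp bounds be solved explicitly?

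Our starting point is the following observation. In a Roy model, a high untreated outcome discourages take-up when the treated outcome is held fixed. If takers nevertheless have high untreated outcomes, then $Y_0$ must predict $Y_1$. How well it must do so depends on the ratio of the selection biases in the two outcomes, and this ratio can be informative when both biases are small.

Our central result turns this observation into a sharp nonparametric statement. Let $e_d(y)=\mathbb P(S=1\mid Y_d=y)$. Under a conditional form of Roy selection,
$$
\mathbb E\big[\{e_1(Y_1)-e_0(Y_0)\}\,h(Y_1,Y_0)\big]\ge 0\quad\text{for every bounded increasing }h .
$$
We prove that these inequalities exhaust the information about lower bounds on supermodular parameters. They are unchanged when $e_1-e_0$ is rescaled. Hence arbitrarily weak selection gives exactly the same sharp bound as strong selection of the same shape. For strictly supermodular parameters and positive $e_d$, this bound strictly improves on that of Sakaguchi (2025) whenever the latter improves on the experiment.

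We then solve the two classical sorting patterns. Under hierarchical sorting, where $e_1$ and $e_0$ both increase, the least dependent distributions are the martingale couplings of $e_0(Y_0)$ and $e_1(Y_1)$. If $e_1$ is also affine, as it is for binary outcomes, the sharp bound on the correlation is
$$
\operatorname{Cor}(Y_1,Y_0)\ \ge\ \operatorname{Cor}(S,Y_0)\big/\operatorname{Cor}(S,Y_1).
$$
Under both hierarchical sorting and comparative advantage, we give explicit sharp bounds on the joint distribution function. We need no instrument for $S$, no parametric model, and no assumption of positive dependence.

### Related Literature

This study draws on three strands of literature. The first bounds DTE parameters from identified marginals (Heckman, Smith, and Clements, 1997; Fan, Guerre, and Zhu, 2017). Tian and Pearl (2000) combine the two data sources for binary outcomes, Sakaguchi (2025) treats continuous outcomes, and Tabri (2026) allows general observation patterns. Tighter bounds follow from restrictions on the outcomes themselves, such as positive dependence (Frandsen and Lefgren, 2021) or monotonicity (Hashimoto, Kawakami, and Tian, 2026).

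The closest work is Section 6 of Sakaguchi (2025), which imposes an unconditional implication of the generalized Roy model through linear programming. We use the conditional version of that implication. Theorem 4.4 shows that the power of the unconditional version vanishes with selection bias.

The second strand studies the Roy model (Willis and Rosen, 1979; Heckman and Honoré, 1990; Mourifié, Henry, and Méango, 2020). Our opening observation has a parametric antecedent in Borjas (1987): under normality, positive selection on both outcomes requires a high correlation between them. The switching regression bounds of Vijverberg (1993) and Fan and Wu (2010) instead exploit the strength of selection.

The third strand is martingale optimal transport (Beiglböck, Henry-Labordère, and Penkner, 2013; Beiglböck and Juillet, 2016). D'Haultfoeuille, Gaillac, and Maurel (2021) use martingale couplings to test rational expectations with combined data. Here the martingale property is a consequence of least dependence and is not assumed. Our Lemma A.3 adapts the mass-exchange idea of Wiesel (2019) and uses his barycentre dispersion condition.

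### Structure of the Paper

Section 2 gives the setup, and Section 3 states the central characterization. Section 4 derives sharp bounds for arbitrary selection patterns. Section 5 solves the monotone patterns, and Section 6 works through an example. Section 7 concludes. The Supplemental Appendix contains the proofs.

## 2 Setup

### 2.1 Combined Data and Latent Propensity Scores

We use the sampling framework of Sakaguchi (2025). Treatment is randomized in one sample and equals $S$ in the other, and both samples represent the same population. Let $p=\mathbb P(S=1)\in(0,1)$. We suppress covariates, so all statements may be read conditionally on them. Outcomes may be discrete, continuous, or mixed.

The experiment identifies the distribution $F_d$ of $Y_d$, and the observational sample identifies $\mathbb P(Y_d\in\cdot\,,S=d)$. Together they identify the *latent propensity scores* $e_d(y)=\mathbb P(S=1\mid Y_d=y)$ (Sakaguchi, 2025, Lemma 3.2). We fix Borel versions $e_d:\mathbb R\to[0,1]$.

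Call a law of $(Y_1,Y_0,S)$ *compatible* if it has the given $(F_1,e_1,F_0,e_0)$. Every compatible law reproduces the data once an independent sample indicator and random assignment are attached to it (cf. Sakaguchi, 2025, Theorem 3.3). With $F_d^{-1}$ the quantile function, define
$$
g(y_1,y_0)=e_1(y_1)-e_0(y_0),\qquad q_d=e_d\circ F_d^{-1},\qquad H_d(t)=\int_0^t q_d(u)\,du .
$$
Thus $H_d(t)$ is the probability of choosing treatment and having a $Y_d$-rank of at most $t$.

### 2.2 Conditional Roy Selection

**Assumption 2.1 (Conditional Roy Selection).** For $d=0,1$ and every $c\in\mathbb R$, almost surely on $\{0<e_d(Y_d)<1\}$,
$$
\mathbb P(Y_1-Y_0>c\mid S=1,Y_d)\ \ge\ \mathbb P(Y_1-Y_0>c\mid S=0,Y_d).
$$

Without the conditioning on $Y_d$, this is Assumption 6.2 of Sakaguchi (2025), which we call *unconditional Roy selection*. Neither condition implies the other. The next lemma shows that ours depends only on the ordering of each outcome.

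**Lemma 2.1 (Equivalent Form).** *Assumption 2.1 holds if and only if, for all bounded Borel $h$,*
$$
\mathbb E[\{S-e_1(Y_1)\}h(Y_1,Y_0)]\le0\quad\text{when $h$ is nondecreasing in }y_0,\tag{1}
$$
$$
\mathbb E[\{S-e_0(Y_0)\}h(Y_1,Y_0)]\ge0\quad\text{when $h$ is nondecreasing in }y_1.\tag{2}
$$
*In particular, it holds if*
$$
S=\mathbf 1\{w(Y_1,Y_0,C)>0\},\tag{3}
$$
*where $C$ is independent of $(Y_1,Y_0)$ and $w$ is nondecreasing in $y_1$ and nonincreasing in $y_0$.*

Model (3) contains the generalized Roy model $S=\mathbf 1\{Y_1-Y_0>C\}$. Because $C$ may have any dimension, it also allows heterogeneous utilities, noisy perception of gains, and random choice. Costs that depend on the outcomes can violate the assumption.

### 2.3 Parameters and Identified Sets

Call a compatible law *admissible* if it satisfies Assumption 2.1. Let $\Pi_I$ be the set of couplings of $F_1$ and $F_0$. Let $\Pi_{IC}$ and $\Pi_R$ collect the distributions of $(Y_1,Y_0)$ under compatible and admissible laws, respectively. Then $\Pi_R\subseteq\Pi_{IC}\subseteq\Pi_I$. All three sets are convex, since (1) and (2) are linear.

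The parameter of interest is $\mathbb E[\psi(Y_1,Y_0)]$. Throughout, $\psi$ is Borel and $|\psi(y_1,y_0)|\le A_1(y_1)+A_0(y_0)$ for some nonnegative $F_d$-integrable $A_d$. For $j\in\{I,IC,R\}$, the identified set is $\Theta_j=\{\mathbb E_\pi[\psi]:\pi\in\Pi_j\}$, and we write $\theta_j^L=\inf\Theta_j$.

Call $\psi$ *regular* if $\pi\mapsto\mathbb E_\pi[\psi]$ is weakly lower semicontinuous on $\Pi_I$. By Lemma A.1, the following supermodular functions are regular:

- $y_1y_0$, for the correlation;
- $-(y_1-y_0)\mathbf 1\{y_0\le c\}$, for the average effect among the disadvantaged;
- $\mathbf 1\{y_1\le c_1,\,y_0\le c_0\}$, for the joint distribution function and upward mobility;
- $-\varphi(y_1-y_0)$ with $\varphi$ convex, for the variance of effects and expected harm.

## 3 Characterization of the Identified Set

Call $h$ *increasing* if it is nondecreasing in both arguments, and define
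$$
\mathcal K=\{\pi\in\Pi_I:\ \mathbb E_\pi[gh]\ge0\text{ for all bounded Borel increasing }h\}.\tag{4}
$$
Equivalently, the measure $e_1\pi$ dominates $e_0\pi$ in the bivariate stochastic order. The latent type $S$ does not appear in (4).

For $z=(z_1,z_0)$ and $z'=(z_1',z_0')$, put
$$
D_\psi(z,z')=\psi(z)+\psi(z')-\psi(z_1',z_0)-\psi(z_1,z_0').\tag{5}
$$
Supermodularity means $D_\psi\ge0$ whenever $z\le z'$. Strict supermodularity adds $D_\psi>0$ when both coordinates increase strictly. We call $\psi$ *$g$-supermodular* if $D_\psi(z,z')\ge0$ for all $z\le z'$ in $\operatorname{supp}F_1\times\operatorname{supp}F_0$ with $g(z)<0<g(z')$. Every supermodular function has this weaker property.

**Theorem 3.1 (Characterization of $\Pi_R$).**

*(i) $\Pi_R\subseteq\mathcal K$.*

*(ii) For every $\pi\in\mathcal K$, there is a $\tilde\pi\in\Pi_R$ such that*
$$
\mathbb E_{\tilde\pi}[\psi]\le\mathbb E_\pi[\psi]\quad\text{for every $g$-supermodular }\psi,
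$$
$$
\big|\mathbb E_{\tilde\pi}[\psi]-\mathbb E_\pi[\psi]\big|\le\mathbb E_\pi|g|\quad\text{for every }\psi:\mathbb R^2\to[0,1].
$$

*In particular, Assumption 2.1 is consistent with the data if and only if $\mathcal K\ne\varnothing$.*

The substance is in part (ii). Membership in $\mathcal K$ does not require that any selection rule generate the observed scores from $\pi$. The proof modifies $\pi$ and builds a rule at the same time. It matches individuals with $g<0$ to individuals with $g>0$ whose outcomes are both weakly higher, and exchanges their treated outcomes. The member of each pair with the larger gain takes the treatment, and the other does not. This one operation reproduces both scores, satisfies Assumption 2.1, and weakly lowers dependence.

## 4 Sharp Bounds

### 4.1 Sharp Bounds for Arbitrary Selection Patterns

**Theorem 4.1 (Sharp Lower Bounds).** *Suppose $\Pi_R\neq\varnothing$, and let $\psi$ be regular and $g$-supermodular. Then $\theta_R^L$ is attained, and*
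$$
\theta_R^L=\min_{\pi\in\mathcal K}\mathbb E_\pi[\psi]=\sup_h\ \min_{\pi\in\Pi_I}\mathbb E_\pi[\psi-gh],\tag{6}
$$
*where $h$ ranges over bounded continuous increasing functions.*

Each choice of $h$ therefore gives a valid bound through an ordinary transport problem.

**Remark 4.1 (Tail Probabilities).** The theorem also reaches some parameters that are not supermodular. Let $E=\{y_1-y_0\le\delta\}$, and suppose that $g$ does not take both signs on $E\cap(\operatorname{supp}F_1\times\operatorname{supp}F_0)$. If $z\le z'$ and $g(z)<0<g(z')$, at most one of the two points lies in $E$. If one does, so does $(z_1,z_0')$. Hence $-\mathbf 1_E$ is $g$-supermodular, and it is regular because $E$ is closed. Equation (6) then gives the sharp upper bound on $\mathbb P(Y_1-Y_0\le\delta)$. The event $\{y_1-y_0\ge\delta\}$ is treated symmetrically.

For supermodular parameters, the other endpoint needs no new calculation when the data come from a Roy model.

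**Proposition 4.2 (Sharp Upper Bounds).** *Model (3) implies $H_1\le H_0$. Whenever $H_1\le H_0$, the compatible law that is comonotone within each type is admissible.*

This law attains the upper bound in Proposition 4.1 of Sakaguchi (2025), which therefore remains sharp. The lower bound, in contrast, improves except in a knife-edge case.

**Theorem 4.3 (Identification Power of Conditional Roy Selection).** *Suppose $\Pi_R\ne\varnothing$ and $e_d(Y_d)>0$ a.s. for $d=0,1$. Let $\psi$ be regular and strictly supermodular.*

*(i) If $\theta_I^L<\theta_{IC}^L$, then $\theta_{IC}^L<\theta_R^L$.*

*(ii) Let $F_1$ and $F_0$ be continuous. If $q_1(t)=q_0(1-t)$ for almost all $t$, the three bounds coincide. Otherwise, $\theta_I^L<\theta_{IC}^L<\theta_R^L$.*

### 4.2 Arbitrarily Weak Self-Selection

For $\varepsilon\in(0,1]$, keep the marginals fixed and replace the scores by
$$
e_d^\varepsilon=p+\varepsilon(e_d-p).
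$$
Such data arise when a random fraction $1-\varepsilon$ of individuals choose by an independent coin with success probability $p$. Write $\Theta_j(\varepsilon)$ and $\theta_j^L(\varepsilon)$ for the resulting sets and bounds.

**Theorem 4.4 (Identification Power of Weak Self-Selection).** *Suppose $\Pi_R\neq\varnothing$.*

*(i) For regular $g$-supermodular $\psi$, we have $\theta_R^L(\varepsilon)=\theta_R^L$ for every $\varepsilon\in(0,1]$.*

*(ii) For any $\psi:\mathbb R^2\to[0,1]$, the set $\{\mathbb E_\pi[\psi]:\pi\in\mathcal K\}$ contains $\Theta_R(\varepsilon)$ and is within Hausdorff distance $\varepsilon$ of it.*

*(iii) For any $\psi:\mathbb R^2\to[0,1]$, the set $\Theta_{IC}(\varepsilon)$ is within Hausdorff distance $\varepsilon$ of $\Theta_I$. This remains true when unconditional Roy selection is imposed, provided that it is consistent with the data at $\varepsilon=1$.*

As selection fades, the earlier bounds return to those from the experiment alone. Under Assumption 2.1, the identified set converges instead to the one defined by $\mathcal K$. Part (ii) covers every bounded parameter, including the fraction harmed and the distribution function of treatment effects at every point.

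**Remark 4.2 (Sensitivity).** These are population statements, and weak selection makes them more sensitive to misspecification. If (1) and (2) hold only up to an error $\eta$ for $[0,1]$-valued $h$, then (4) weakens to $\mathbb E_\pi[gh]\ge-2\eta$ for such $h$. Violations must therefore be small relative to $g$.

## 5 Sharp Bounds under Monotone Sorting

Since the scores are identified, their shape is a feature of the data. We speak of *hierarchical sorting* when $e_1$ and $e_0$ are both nondecreasing. We speak of *comparative advantage* when $e_1$ is nondecreasing and $e_0$ is nonincreasing.

The two remaining monotone patterns need no separate analysis. If both scores are nonincreasing, replacing $(Y_1,Y_0)$ by $(-Y_0,-Y_1)$ preserves gains and gives hierarchical sorting. If $e_1$ is nonincreasing and $e_0$ is nondecreasing, taking $h=-g$ shows that $\mathcal K$ consists of the couplings with $g=0$ a.s. Assumption 2.1 is then refuted unless $e_1(Y_1)$ and $e_0(Y_0)$ have the same distribution.

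### 5.1 Martingale Optimal Transport

Define the set of martingale couplings of the scores,
$$
\mathcal M=\{\pi\in\Pi_I:\ \mathbb E_\pi[e_1(Y_1)\mid Y_0]=e_0(Y_0)\text{ a.s.}\}.
$$

**Theorem 5.1 (Martingale Characterization).** *Under hierarchical sorting, $\Pi_R\ne\varnothing$ if and only if $H_1\le H_0$. In that case:*

*(i) Every $\pi\in\mathcal M$ arises from a compatible law of the form (3).*

*(ii) For every $\pi\in\Pi_R$, there is a $\tilde\pi\in\mathcal M$ with $\mathbb E_{\tilde\pi}[\psi]\le\mathbb E_\pi[\psi]$ for all regular $g$-supermodular $\psi$.*

*Consequently, for all such $\psi$,*
$$
\theta_R^L=\min_{\pi\in\mathcal M}\mathbb E_\pi[\psi],\tag{7}
$$
*and this bound is also sharp under the structural model (3).*

Optimizing over model (3) is a nonconvex problem, because both the joint distribution and the choice rule are unknown. The theorem solves it with a linear one.

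**Corollary 5.2 (Ratio of Selection Biases).** *Suppose that hierarchical sorting holds, $\Pi_R\ne\varnothing$, and the outcomes have finite positive variances. If $e_1(Y_1)=\alpha+\beta Y_1$ with $\beta>0$, the following bounds are sharp, the second for every $c$ with $F_0(c)>0$:*
$$
\operatorname{Cor}(Y_1,Y_0)\ge\frac{\operatorname{Cor}(S,Y_0)}{\operatorname{Cor}(S,Y_1)},\qquad
\mathbb E[Y_1\mid Y_0\le c]\le\mathbb E[Y_1]+\frac{\mathbb P(S=1\mid Y_0\le c)-p}{\beta}.
$$

For binary outcomes, the first bound says that the probability of benefit is at most $\mathbb P(Y_1=1)\mathbb P(Y_0=0)-\operatorname{Cov}(S,Y_0)/\beta$. Under these conditions it replaces the upper bound of Tian and Pearl (2000).

### 5.2 Sharp Bounds for the Joint Distribution Function

Fix $(y_1,y_0)$, and let $a=F_1(y_1)$ and $b=F_0(y_0)$. The Fréchet–Hoeffding interval is $J=[(a+b-1)^+,\,a\wedge b]$.

**Theorem 5.3 (Improved Fréchet–Hoeffding Bounds).** *Suppose $\Pi_R\ne\varnothing$. The sharp lower bound on $\mathbb P(Y_1\le y_1,Y_0\le y_0)$ is the smallest $\tau\in J$ that satisfies the following condition.*

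*(i) Under hierarchical sorting: for all $t\in[\tau,a+b-\tau]$,*
$$
H_1\big(\tau+(t-b)^+\big)+H_1\big(a+(t\wedge b)-\tau\big)\le H_1(a)+H_0(t).\tag{8}
$$

*(ii) Under comparative advantage:*
$$
H_1(\tau)+H_1(a+b-\tau)\ \le\ H_1(a)+H_0(b)\ \le\ H_0(\tau)+H_0(a+b-\tau).\tag{9}
$$

These formulas use only the integrated scores $H_d$. Evaluating them requires neither a density nor a transport problem.

## 6 Numerical Illustration of Identification Gains

Let $V$ be uniform on $[0,1]$. Let $U=V$ with probability $0.95$, and let $U$ be an independent uniform otherwise. Set $Y_1=2U$, $Y_0=V$, and $S=\mathbf 1\{Y_1-Y_0>C\}$. The cost $C$ is independent and uniform on an interval of length $3/\varepsilon$ centered at $1/2$, where $0<\varepsilon\le1$. Then
$$
q_1(u)=\tfrac12+0.35\,\varepsilon\,(u-\tfrac12),\qquad q_0(v)=\tfrac12+0.30\,\varepsilon\,(v-\tfrac12).
$$
Corollary 5.2 gives the sharp bound $\operatorname{Cor}(Y_1,Y_0)\ge6/7$ for every $\varepsilon$. The true correlation is $0.95$.

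To evaluate (8), subtract $H_1(a)+H_1(t)$ from both sides. The right side becomes the concave function $0.025\,\varepsilon\,t(1-t)$. The left side becomes a tent function that vanishes at the endpoints and has height $0.35\,\varepsilon\,(a-\tau)(b-\tau)$ at $t=b$. Thus (8) reduces to
$$
(a-\tau)(b-\tau)\le b(1-b)/14 .
$$
Upward mobility across the median, $\mathbb P(U>\frac12\mid V\le\frac12)$, is therefore at most $1/\sqrt{14}$. Its true value is $0.025$. Table 1 compares the sharp upper bounds.

**Table 1: Sharp Upper Bounds on Upward Mobility**

| Information used | Upper bound | At $\varepsilon=0.1$ |
|---|---|---|
| Experiment alone | $1$ | $1$ |
| Combined data | $1-0.1625\,\varepsilon$ | $0.984$ |
| Combined data and unconditional Roy selection | at least $1-\varepsilon$ | at least $0.9$ |
| Combined data and positive dependence | $0.5-0.013125\,\varepsilon^2$ | $0.500$ |
| Combined data and Assumption 2.1 | $1/\sqrt{14}$ | $0.267$ |

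*Notes:* The second row applies the Fréchet–Hoeffding bounds within types. The third follows from Theorem 4.4(iii). The fourth imposes Assumption 6.1 of Sakaguchi (2025), under which independence within types is the extreme case.

## 7 Conclusion

This study shows that the information in self-selection need not be proportional to selection bias. Under conditional Roy selection, one stochastic dominance constraint determines the sharp lower bounds on supermodular parameters, and these bounds are unchanged when selection is diluted. Under hierarchical sorting, they are martingale transport values.

Three questions remain open. Outside hierarchical sorting, our bounds are sharp under Assumption 2.1 and valid under model (3), but the latter may imply more. For tail probabilities not covered by Remark 4.1, the bounds from $\mathcal K$ are proved sharp only up to the error in Theorem 3.1. Finally, we have not studied inference, which becomes harder as selection weakens.

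# Supplemental Appendix

## A Proofs and Preliminary Lemmas

We use Strassen's theorem in the following form (Strassen, 1965; Kamae, Krengel, and O'Brien, 1977, Theorem 1). For finite measures $\mu,\nu$ of equal mass on $\mathbb R^k$, three statements are equivalent:

- $\int h\,d\mu\le\int h\,d\nu$ for all bounded Borel increasing $h$;
- $\mu(B)\le\nu(B)$ for all closed increasing sets $B$;
- some coupling of $\mu$ and $\nu$ is concentrated on $\{z\le z'\}$.

It suffices to test continuous $h$, because the increasing functions $(1-n\operatorname{dist}(\cdot,B))^+$ converge to $\mathbf 1_B$.

Let $\lambda$ be a finite measure on pairs $(z,z')$ whose two marginals sum to at most a measure $\mu$ on $\mathbb R^2$. To *exchange along $\lambda$* is to remove these marginals from $\mu$ and add the images of $\lambda$ under $(z_1',z_0)$ and $(z_1,z_0')$. The result is a nonnegative measure with the same one-dimensional marginals as $\mu$. The integral of $\psi$ falls by $\int D_\psi\,d\lambda$. These integrals are finite below by the envelope condition on $\psi$.

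**Lemma A.1.** *If $\psi(y_1,y_0)=k(f_1(y_1),f_0(y_0))$ with Borel $f_d:\mathbb R\to\mathbb R^m$ and continuous $k$, then $\pi\mapsto\mathbb E_\pi[\psi]$ is weakly continuous on $\Pi_I$. The sets $\Pi_I$, $\Pi_{IC}$, and $\mathcal K$ are weakly compact.*

*Proof.* Truncating $k$ at $\pm N$ changes $\mathbb E_\pi[\psi]$ by at most $2\sum_d\int A_d\mathbf 1\{A_d>N/2\}\,dF_d$, for all $\pi\in\Pi_I$. By Lusin's theorem, $f_d$ agrees with a continuous function outside a set of $F_d$-measure at most $\eta$. Substituting these functions changes the truncated expectation by at most $4N\eta$. The functional is thus a uniform limit of continuous ones.

Sets of couplings with fixed marginals are compact. This covers $\Pi_I$ and, type by type, $\Pi_{IC}$. The set $\mathcal K$ is defined by continuous $h$, so it is closed by the first claim. ∎

Define the *rank problem* as the identification problem for $(U,V,S)$ with uniform marginals on $(0,1)$ and scores $q_1,q_0$.

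**Lemma A.2.** *The admissible laws are exactly the laws of $(F_1^{-1}(U),F_0^{-1}(V),S)$ with $(U,V,S)$ admissible in the rank problem.*

*Proof.* The quantile maps preserve compatibility. Being monotone, they also preserve (1) and (2).

Conversely, take an admissible law, and let $\xi_1,\xi_0$ be uniform and independent of $(Y_1,Y_0,S)$. Set $U=F_1(Y_1-)+\xi_1\{F_1(Y_1)-F_1(Y_1-)\}$, and define $V$ likewise. Then $U$ is uniform, $Y_1=F_1^{-1}(U)$ a.s., and $\mathbb P(S=1\mid U)=q_1(U)$. The same holds for $V$. For fixed $(\xi_1,\xi_0)$, each rank is nondecreasing in its outcome, so (1) and (2) carry over. ∎

**Proof of Lemma 2.1.** We have
$$
\mathbb E[(S-e_d)h\mid Y_d]=e_d(1-e_d)\{\mathbb E[h\mid S=1,Y_d]-\mathbb E[h\mid S=0,Y_d]\},
$$
with value zero when $e_d\in\{0,1\}$. Applied to rational $c$, Assumption 2.1 says that takers have stochastically smaller $Y_0$ given $Y_1$, and stochastically larger $Y_1$ given $Y_0$. This gives (1) and (2).

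For the converse, let $B$ be any Borel set. Use $h=-\mathbf 1_B(y_1)\mathbf 1\{y_1-y_0>c\}$ in (1) and $h=\mathbf 1_B(y_0)\mathbf 1\{y_1-y_0>c\}$ in (2).

Under (3), the function $r(y_1,y_0)=\mathbb P(w(y_1,y_0,C)>0)$ is nondecreasing in $y_1$ and nonincreasing in $y_0$. Moreover, $\mathbb E[(S-e_d)h\mid Y_d]=\operatorname{Cov}(r,h\mid Y_d)$. This is a covariance between monotone functions of one variable, so it has the required sign by Chebyshev's association inequality. ∎

**Proof of Theorem 3.1.** (i) For increasing $h$, subtracting (1) from (2) gives $\mathbb E[gh]\ge0$.

(ii) Fix $\pi\in\mathcal K$. Since $\mathbb E_\pi[g]=0$, the measures $g^-\pi$ and $g^+\pi$ both have mass $\frac12\mathbb E_\pi|g|$. By (4) and Strassen's theorem, they have a coupling $\lambda$ concentrated on $\{z\le z'\}$. Necessarily $g(z)<0<g(z')$ for $\lambda$-almost all pairs.

Let $\lambda_1$ and $\lambda_0$ be the images of $\lambda$ under $(z_1',z_0)$ and $(z_1,z_0')$, respectively. Define nonnegative measures
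$$
P_1=(e_1\wedge e_0)\,\pi+\lambda_1,\qquad P_0=\{1-(e_1\vee e_0)\}\,\pi+\lambda_0 .
$$
Their sum $\tilde\pi=(1-|g|)\pi+\lambda_1+\lambda_0$ is the result of exchanging $\pi$ along $\lambda$. Consider the law of $(Y_1,Y_0,S)$ with $\mathbb P((Y_1,Y_0)\in\cdot\,,S=s)=P_s$.

We first verify compatibility. The definitions give
$$
P_1-e_1\pi=\lambda_1-g^+\pi,\qquad P_0-(1-e_1)\pi=\lambda_0-g^-\pi,\tag{A.1}
$$
$$
P_1-e_0\pi=\lambda_1-g^-\pi,\qquad P_0-(1-e_0)\pi=\lambda_0-g^+\pi.\tag{A.2}
$$
The $y_1$-marginals of $\lambda_1$ and $g^+\pi$ are both the image of $\lambda$ under $z_1'$. Those of $\lambda_0$ and $g^-\pi$ are both its image under $z_1$. By (A.1), $P_1$ and $P_0$ therefore have $y_1$-marginals $e_1F_1$ and $(1-e_1)F_1$. In the same way, (A.2) shows that their $y_0$-marginals are $e_0F_0$ and $(1-e_0)F_0$.

We next verify Assumption 2.1. Substitute (A.1) into $\mathbb E[(S-e_1)h]=\int(1-e_1)h\,dP_1-\int e_1h\,dP_0$. The terms $\int e_1(1-e_1)h\,d\pi$ cancel, which leaves
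$$
\int\Big[\{1-e_1(z_1')\}\{h(z_1',z_0)-h(z_1',z_0')\}+e_1(z_1)\{h(z_1,z_0)-h(z_1,z_0')\}\Big]d\lambda .
$$
This is nonpositive when $h$ is nondecreasing in $y_0$, so (1) holds. Similarly, (A.2) shows that $\mathbb E[(S-e_0)h]$ equals
$$
\int\Big[\{1-e_0(z_0)\}\{h(z_1',z_0)-h(z_1,z_0)\}+e_0(z_0')\{h(z_1',z_0')-h(z_1,z_0')\}\Big]d\lambda .
$$
This is nonnegative when $h$ is nondecreasing in $y_1$, so (2) holds. Hence $\tilde\pi\in\Pi_R$.

Finally, $\mathbb E_\pi[\psi]-\mathbb E_{\tilde\pi}[\psi]=\int D_\psi\,d\lambda$. The integrand is nonnegative $\lambda$-a.e. for $g$-supermodular $\psi$. For $[0,1]$-valued $\psi$, we have $|D_\psi|\le2$, and $\lambda$ has mass $\frac12\mathbb E_\pi|g|$. ∎

**Proof of Theorem 4.1.** By regularity and Lemma A.1, the minimum over $\mathcal K$ is attained at some $\pi$. Theorem 3.1(i) shows that it is a valid bound, and the $\tilde\pi$ of Theorem 3.1(ii) attains it.

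The functions $h$ form a convex cone. Hence $\sup_h\mathbb E_\pi[\psi-gh]$ equals $\mathbb E_\pi[\psi]$ on $\mathcal K$ and $+\infty$ elsewhere. The objective is affine and lower semicontinuous in $\pi$ on the compact convex set $\Pi_I$. It is affine and sup-norm continuous in $h$. Under these conditions, the minimax theorem of Sion (1958) interchanges the minimum and the supremum. ∎

**Proof of Proposition 4.2.** Under (3), construct ranks as in Lemma A.2. Then $r(u,v)=\mathbb P(S=1\mid U=u,V=v)$ has a version that is nondecreasing in $u$ and nonincreasing in $v$. For $t\in(0,1)$,
$$
H_0(t)-H_1(t)=\mathbb E\big[\{r(U,V)-r(t,t)\}(\mathbf 1\{V\le t\}-\mathbf 1\{U\le t\})\big],
$$
and the integrand is nonnegative.

Now suppose $H_1\le H_0$, and couple the ranks comonotonically within each type. Their sub-distribution functions are $H_1(t)$ and $H_0(t)$ for takers, and $t-H_1(t)$ and $t-H_0(t)$ for the others. Hence $U\ge V$ when $S=1$, and $U\le V$ when $S=0$. For $h$ nondecreasing in its second argument,
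$$
\mathbb E[\{S-q_1(U)\}h(U,V)]=\mathbb E[\{S-q_1(U)\}\{h(U,V)-h(U,U)\}]\le0,
$$
because the last integrand is nonpositive. Subtracting $h(V,V)$ proves (2) in the same way. Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.3.** For $(c_1,c_0)\in\mathbb R^2$, let $Q^-=\{y_1\le c_1,y_0\le c_0\}$ and $Q^+=\{y_1>c_1,y_0>c_0\}$. Call a subprobability measure $\mu$ *countermonotone* if $\mu(Q^-)\mu(Q^+)=0$ for all $(c_1,c_0)$.

If this property fails, exchanging along $\mu|_{Q^-}\otimes\mu|_{Q^+}$ strictly lowers $\int\psi\,d\mu$. Thus every minimizer with given marginals is countermonotone. The only countermonotone element of $\Pi_I$ is the coupling $\pi^-$ with distribution function $(F_1+F_0-1)^+$. It is therefore the unique minimizer over $\Pi_I$.

(i) Suppose $\theta_R^L=\theta_{IC}^L$, and take an admissible law attaining this value. Let $\pi$ be its outcome distribution and $P_1$ its takers' measure. The law is a minimizer among compatible laws, so $P_1$ is countermonotone. Using $-\mathbf 1_{Q^-}$ in (1) and $\mathbf 1_{Q^+}$ in (2) gives
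$$
P_1(Q^-)\ge\int_{Q^-}e_1\,d\pi,\qquad P_1(Q^+)\ge\int_{Q^+}e_0\,d\pi .
$$
The scores are positive, so $\pi$ is also countermonotone. Hence $\theta_{IC}^L=\theta_I^L$.

(ii) If $q_1(t)=q_0(1-t)$ a.e., then $g=0$ a.s. under $\pi^-$. Thus $\pi^-\in\mathcal K$ and the bounds coincide. Conversely, suppose $\theta_{IC}^L=\theta_I^L$. Compactness gives $\pi^-\in\Pi_{IC}$, so some compatible law has $U=F_1(Y_1)$ and $V=F_0(Y_0)$ summing to one. Then $q_1(U)=\mathbb E[S\mid U]=\mathbb E[S\mid V]=q_0(1-U)$. If this identity fails, we therefore have $\theta_I^L<\theta_{IC}^L$, and part (i) applies. ∎

**Proof of Theorem 4.4.** Dilution replaces $g$ by $\varepsilon g$. This changes neither $\mathcal K$ nor the class of $g$-supermodular functions, so (i) follows from Theorems 3.1 and 4.1. Also,
$$
\mathbb E_\pi|g|\le\sum_d\mathbb E|e_d(Y_d)-p|\le2\,\mathbb E|S-p|\le1 .
$$
Theorem 3.1, applied to $\varepsilon g$, gives (ii).

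For (iii), fix $\pi\in\Pi_I$ and a law $P$ that is compatible at $\varepsilon=1$. The mixture $(1-\varepsilon)\{\pi\otimes\operatorname{Bernoulli}(p)\}+\varepsilon P$ is compatible with the diluted data. Its parameter value is within $\varepsilon$ of $\mathbb E_\pi[\psi]$. Both components have take-up rate $p$. Hence the difference between types in the probability of $\{Y_1-Y_0>c\}$ is $\varepsilon$ times its value under $P$. The mixture thus satisfies unconditional Roy selection whenever $P$ does. ∎

For the remaining proofs, define
$$
\mathcal B=\{\pi\in\Pi_I:\ \mathbb E_\pi[g\,\mathbf 1\{Y_0\le t\}]\le0\text{ for all }t\}.
$$
This is the barycentre dispersion condition of Wiesel (2019), written for the scores. The set $\mathcal B$ contains $\mathcal K$ and is compact by Lemma A.1.

**Lemma A.3.** *Under hierarchical sorting, for every $\pi\in\mathcal B$ there is a $\tilde\pi\in\mathcal M$ with $\mathbb E_{\tilde\pi}[\psi]\le\mathbb E_\pi[\psi]$ for all regular $g$-supermodular $\psi$.*

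*Proof.* Let $\mathcal B_\pi$ consist of the elements of $\mathcal B$ that satisfy all these inequalities. It is compact and contains $\pi$. Let $\tilde\pi$ minimize the expectation of $\chi(y_1,y_0)=\arctan(y_1)\arctan(y_0)$ over $\mathcal B_\pi$. Put
$$
m(y)=\mathbb E_{\tilde\pi}[g\mid Y_0=y],\qquad n_\pm(y)=\mathbb E_{\tilde\pi}[g^\pm\mid Y_0=y]\ge m^\pm(y).
$$
We must show that $m=0$ $F_0$-a.e. Suppose not.

Since $\tilde\pi\in\mathcal B$ and $\int m\,dF_0=0$, the nonzero measures $m^-F_0$ and $m^+F_0$ have a coupling $\gamma$ concentrated on $\{z_0\le z_0'\}$. As $m(z_0)<0<m(z_0')$, in fact $z_0<z_0'$ $\gamma$-a.e. For every $t$,
$$
\gamma(z_0\le t<z_0')=\int_{(-\infty,t]}(m^--m^+)\,dF_0=-\mathbb E_{\tilde\pi}[g\,\mathbf 1\{Y_0\le t\}].\tag{A.3}
$$

Extend $\gamma$ to a measure $\lambda$ on pairs $(z,z')$ as follows. Draw $z_1$ from the $\tilde\pi$-conditional law of $Y_1$ given $Y_0=z_0$, reweighted by $g^-/n_-$. Independently draw $z_1'$ from the conditional law given $Y_0=z_0'$, reweighted by $g^+/n_+$. The marginals of $\lambda$ are $(m^-/n_-)g^-\tilde\pi$ and $(m^+/n_+)g^+\tilde\pi$, with $0/0=0$. Their sum is at most $\tilde\pi$. Moreover, $\lambda$-a.e.,
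$$
e_1(z_1)<e_0(z_0)\le e_0(z_0')<e_1(z_1'),
$$
so $z_1<z_1'$.

Exchange $\tilde\pi$ along $\lambda$. This weakly lowers the expectation of every $g$-supermodular function and strictly lowers that of $\chi$. It raises $\mathbb E[g\,\mathbf 1\{Y_0\le t\}]$ by
$$
\int\{e_1(z_1')-e_1(z_1)\}\mathbf 1\{z_0\le t<z_0'\}\,d\lambda\ \le\ \gamma(z_0\le t<z_0').
$$
By (A.3), the new coupling lies in $\mathcal B$, and hence in $\mathcal B_\pi$. This contradicts the choice of $\tilde\pi$. ∎

**Proof of Theorem 5.1.** If $H_1\le H_0$, Proposition 4.2 gives $\Pi_R\ne\varnothing$. Conversely, any admissible law in the rank problem satisfies
$$
H_1(t)\le\mathbb E[q_1(U)\mathbf 1\{V\le t\}]\le H_0(t).\tag{A.4}
$$
The first inequality holds because $q_1$ is nondecreasing, and the second follows from (4).

For (i), take $\pi\in\mathcal M$ and set $S=\mathbf 1\{e_1(Y_1)>C\}$, with $C$ uniform on $(0,1)$ and independent of the outcomes. Then $\mathbb P(S=1\mid Y_1)=e_1(Y_1)$ and $\mathbb P(S=1\mid Y_0)=\mathbb E_\pi[e_1(Y_1)\mid Y_0]=e_0(Y_0)$.

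Part (ii) follows from Lemma A.3, since $\Pi_R\subseteq\mathcal K\subseteq\mathcal B$. Applying it to a minimizer from Theorem 4.1 gives (7). ∎

**Proof of Corollary 5.2.** Every $\pi\in\mathcal M$ satisfies $\mathbb E_\pi[Y_1\mid Y_0]=\mathbb E[Y_1]+\{e_0(Y_0)-p\}/\beta$. Apply (7) to $y_1y_0$ and to $-y_1\mathbf 1\{y_0\le c\}$, and use $\beta=\operatorname{Cov}(S,Y_1)/\operatorname{Var}(Y_1)$. ∎

**Proof of Theorem 5.3.** By Lemma A.2, it suffices to minimize $\mathbb P(U\le a,V\le b)$ in the rank problem. The minimum is attained by Theorem 4.1. We show that every attainable value satisfies the stated condition. We then show that every $\tau\in J$ satisfying the condition is at least as large as some attainable value.

*Necessity.* Take an admissible law with $\mathbb P(U\le a,V\le b)=\tau$. Fix $t\in[\tau,a+b-\tau]$ and put $c=\mathbb P(U\le a,V\le t)$. Then $c\le\tau+(t-b)^+\le a\wedge t$.

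The measure $\mathbb P(U\in\cdot\,,V\le t)$ is at most Lebesgue measure. It has mass $c$ below $a$ and mass $t-c$ above $a$. Since $q_1$ is nondecreasing, (A.4) gives
$$
H_0(t)\ \ge\ \mathbb E[q_1(U)\mathbf 1\{V\le t\}]\ \ge\ H_1(c)+H_1(a+t-c)-H_1(a).
$$
By convexity of $H_1$, the right side is nonincreasing in $c$ for $c\le a\wedge t$. Replacing $c$ by $\tau+(t-b)^+$ yields (8).

This argument used only the monotonicity of $q_1$. Taking $t=b$ therefore gives the first inequality in (9) as well. Under comparative advantage, (4) and the monotonicity of $q_0$ also give
$$
H_1(a)\le\mathbb E[q_0(V)\mathbf 1\{U\le a\}]\le H_0(\tau)+H_0(a+b-\tau)-H_0(b),
$$
which is the second inequality in (9).

*Sufficiency.* For $\tau\in J$, let $\pi_\tau$ be the coupling with
$$
U=\begin{cases}V,&V\in I_1=(0,\tau],\\ V+a-\tau,&V\in I_2=(\tau,b],\\ V-b+\tau,&V\in I_3=(b,a+b-\tau],\\ V,&V\in I_4=(a+b-\tau,1).\end{cases}
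$$
This is the extremal copula of Nelsen (2006, Theorem 3.2.3), and it gives mass $\tau$ to $\{U\le a,V\le b\}$. The indicator of this event is regular and supermodular. In case (i), it is thus enough to show $\pi_\tau\in\mathcal B$, by Lemma A.3 and Theorem 5.1(i). In case (ii), it is enough to show $\pi_\tau\in\mathcal K$, by Theorem 3.1(ii).

(i) For $t\notin[\tau,a+b-\tau]$, we have $\mathbb E_{\pi_\tau}[q_1(U)\mathbf 1\{V\le t\}]=H_1(t)\le H_0(t)$. For the remaining $t$, this expectation equals the left side of (8) minus $H_1(a)$. Hence (8) implies $\pi_\tau\in\mathcal B$.

(ii) Here $H_1$ is convex and $H_0$ is concave, with the same endpoint values, so $H_1\le H_0$. Let $\gamma_i=\mathbb E_{\pi_\tau}[g\,\mathbf 1\{V\in I_i\}]$, where now $g=q_1(U)-q_0(V)$. Then $\sum_i\gamma_i=0$, and
$$
\gamma_1=(H_1-H_0)(\tau)\le0,\qquad \gamma_1+\gamma_2+\gamma_3=(H_1-H_0)(a+b-\tau)\le0 .
$$
The two inequalities in (9) say that $\gamma_1+\gamma_2\le0$ and $\gamma_1+\gamma_3\le0$.

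Let $h$ be bounded and increasing, and let $h_i$ be its mean given $V\in I_i$. The positions of the four segments imply $h_1\le h_2\le h_4$ and $h_1\le h_3\le h_4$. If $I_i$ is empty, choose any $h_i$ that preserves these inequalities. Both $g$ and $h$ are nondecreasing along each segment, so Chebyshev's association inequality gives $\mathbb E_{\pi_\tau}[gh]\ge\sum_i\gamma_ih_i$.

Choose $\{j,k\}=\{2,3\}$ with $h_j\le h_k$. Summation by parts gives
$$
\sum_i\gamma_ih_i=-\gamma_1(h_j-h_1)-(\gamma_1+\gamma_j)(h_k-h_j)-(\gamma_1+\gamma_2+\gamma_3)(h_4-h_k)\ \ge\ 0 .
$$
Hence $\pi_\tau\in\mathcal K$. ∎
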